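# Multilevel Stochastic Approximation of the Value-at-Risk: Square-Integrable Cash Flows Suffice at Typical Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépey, Frikha, Louzi and Spence compute the value-at-risk (VaR) of a nested loss to accuracy $\varepsilon$ at a cost of at best $O(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$. They assume a bias expansion, Lipschitz densities, Gaussian-type tails and a large enough learning rate. We construct a multilevel stochastic approximation scheme that needs no tuning and costs $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ on every run. For arbitrary square-integrable cash flows, its error is $O(\varepsilon)$ outside an $\varepsilon$-dependent set of confidence levels of prescribed small measure. If the loss also has a density, the error is $O(\varepsilon)$ at almost every fixed level. Under the earlier bias and density assumptions, it is $O(\varepsilon)$ at the given level, with no moment condition beyond integrability. In the last two cases, for square-integrable cash flows, the expected shortfall is obtained at expected cost $O(\varepsilon^{-2})$.

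**Keywords.** value-at-risk; expected shortfall; stochastic approximation; nested Monte Carlo; multilevel Monte Carlo

**MSC.** 65C05; 62L20; 91G60

## 1 Introduction

The loss of a portfolio at a risk horizon is often a conditional expectation of later cash flows. Estimating its value-at-risk (VaR) or expected shortfall (ES) then requires inner simulations within each outer scenario (Gordy and Juneja [9]). Bardou et al. [1] compute both risk measures by stochastic approximation (SA), and Barrera et al. [2] extend this approach to nested losses.

Crépey et al. [4, 5] accelerate nested SA by a multilevel decomposition. For an accuracy $\varepsilon$, their best costs are $O(\varepsilon^{-5/2})$ for the VaR and $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for the ES. Adaptive inner sampling lowers the former (Crépey et al. [6]). Louzi's account of this work [13] reports three VaR costs:

- $O(\varepsilon^{-2-2/p})$ under a moment of order $p>2$;
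- $O(\varepsilon^{-2}|\ln\varepsilon|^{7/2})$ under Gaussian concentration;
- $O(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$ under Gaussian tails together with a conditional Lipschitz condition.

All three rely on a first-order bias expansion, on uniformly bounded and Lipschitz densities for the approximate losses, and on a learning rate exceeding an unknown constant.

The closest other work is that of Giles and Haji-Ali [7], who build on Broadie et al. [3]; see also [10]. They reach $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for the probability of exceeding a fixed threshold. They assume a density bound and a uniform bound on a normalized conditional moment of order greater than two. They also propose a root search for the VaR and obtain $O(\varepsilon^{-2})$ for the ES. Liang et al. [12] prove the canonical ES rate under fourth moments and smooth joint densities. Nguyen [14] studies optimal adaptive costs for convex functionals with bounded cash flows.

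This paper lowers the costs of [4, 6, 13] while removing most of their hypotheses. A single VaR scheme, whose only inputs are $\varepsilon$ and the confidence level $\alpha$, costs $O(\varepsilon^{-2}|\ln\varepsilon|^2)$. Its error is $O(\varepsilon)$ in every $L^q$ in each of the following situations.

1. *The cash flows are square integrable, and nothing else is assumed.* The bound holds for all $\alpha$ outside a set of prescribed small measure, which may depend on $\varepsilon$ and on the loss. The law of the loss may have atoms, gaps and a singular part.
2. *The cash flows are square integrable and the loss has a density*, possibly unbounded and nowhere continuous. The bound holds as $\varepsilon\downarrow0$ for almost every fixed $\alpha$.
3. *The bias and density assumptions of [6] hold at the level $\alpha$, and the cash flows are integrable.* None of the tail conditions above is needed.

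In the last two situations, with square-integrable cash flows, the ES costs $O(\varepsilon^{-2})$ in expectation. We also show that the VaR cost has the optimal worst-case order under Assumption 2.1 below, among algorithms that observe only simulated cash flows.

The main tool is a new gradient estimator. For every integrable cash flow, its second moment and expected cost are bounded by the normalized biases of the ES objective, summed over the levels (Theorem 3.1). This weak error replaces the strong error estimates for which tail conditions were needed.

Section 2 gives the setting. Section 3 constructs the gradient estimator. Sections 4 and 5 treat the VaR and the ES. The longer proofs are in the appendices.

## 2 Stochastic Approximation Approach

Let $Y$ and $Z$ be independent, and let the cash flow $\psi(Y,Z)$ be integrable. The loss is $X=\mathbb E[\psi(Y,Z)\mid Y]=\Psi(Y)$, with distribution function $F$. For $h\in\mathcal H=\{1/K:K\in\mathbb N^*\}$, let $X_h$ be the average of $1/h$ cash flows with the same $Y$ and independent copies of $Z$. Set $X_0=X$ and, for $\alpha\in(0,1)$,
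$$V_h(\xi)=\xi+\frac{\mathbb E[(X_h-\xi)^+]}{1-\alpha}.$$
The VaR $\xi_\star=\inf\{\xi:F(\xi)\ge\alpha\}$ minimizes the convex function $V_0$, and the ES is $\chi_\star=V_0(\xi_\star)$ [16]. Moreover,
$$(1-\alpha)(V_0(\xi)-\chi_\star)=\int_{\xi_\star}^{\xi}(F(x)-\alpha)\,dx.\tag{2.1}$$

Cost means the number of evaluations of $\psi$. All other operations in our algorithms are proportional to it. We write $\sigma^2=1+\operatorname{Var}(\psi(Y,Z)\mid Y)$. The constant $C$ may change between occurrences.

### 2.1 Regular Confidence Levels

The next assumption is used for statements about a fixed level. Theorems 3.1 and 4.1(i) do not need it.

**Assumption 2.1.** There exist $c,A>0$ such that the following hold.

(i) $V_0(\xi_\star\pm\delta)-\chi_\star\ge c\delta^2$ for $0<\delta\le1$.

(ii) At least one of these conditions is satisfied:

- (a) $V_h(\xi)-\chi_\star\le A\,(h+(\xi-\xi_\star)^2)$ for all $h\in\mathcal H$ and $\xi\in\mathbb R$;
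- (b) $\mathbb E[\sigma^2]<\infty$ and $\mathbb E[\sigma^2\mathbf 1_{|X-\xi_\star|\le t}]\le At$ for all $t>0$.

**Remark 2.2.** The standing assumptions of [6] imply (i) and (ii)(a). They provide a continuous density of $X$ that is positive at $\xi_\star$, which gives (i). They also provide uniformly bounded densities of the $X_h$, and the bounds $\xi_\star^h-\xi_\star=O(h)$ and $\chi^h_\star-\chi_\star=O(h)$ for the minimizer and minimum of $V_h$ ([6, Assumption 2.3], [13, Proposition 1]). Hence
$$V_h(\xi)\le\chi^h_\star+C(\xi-\xi_\star^h)^2\le\chi_\star+C(h+(\xi-\xi_\star)^2).$$

**Proposition 2.3.** *If $\psi(Y,Z)\in L^2$ and $X$ has a density, then Assumption 2.1 holds for Lebesgue-almost every $\alpha$.*

*Proof.* Apply Lebesgue's differentiation theorem to the law of $X$ and to the finite measure $\nu(dx)=\mathbb E[\sigma^2;X\in dx]$. At almost every $x$ under the law of $X$, we get $0<F'(x)<\infty$ and $\sup_{t>0}\nu([x-t,x+t])/t<\infty$. If $\alpha$ is uniform on $(0,1)$, then $\xi_\star$ has the law of $X$. So $\xi_\star$ is such a point for almost every $\alpha$. This gives (ii)(b), and (2.1) gives (i). ∎

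### 2.2 Cumulated Bias

Throughout, we fix
$$M=2^8,\qquad m=32M,\qquad n_\ell=M^\ell,\qquad h_\ell=1/n_\ell.$$
We add an independent standard Gaussian variable to each simulated cash flow. This leaves $X$ unchanged and replaces $V_h$ by
$$\widetilde V_h(\xi)=\mathbb E[V_h(\xi-\sqrt h\,\zeta)],\qquad\zeta\sim\mathcal N(0,1).$$
The function $\widetilde V_h$ is convex and differentiable. By Jensen's inequality, $\widetilde V_h\ge V_h\ge V_0$.

Given a threshold $\xi$ and a scenario $Y=y$, a *block of level $\ell$* is a copy of
$$S_\ell=\sum_{k=1}^{n_\ell}\big(\psi(y,Z^{(k)})-\xi+\zeta^{(k)}\big).$$
We write $\mathbb P_y$ and $\mathbb E_y$ for conditioning on $Y=y$, and set
$$\mu=\Psi(y)-\xi,\qquad J_\ell=\mathbb E_y[S_\ell^+]\wedge\mathbb E_y[S_\ell^-]=\mathbb E_y[S_\ell^+]-n_\ell\mu^+.$$
The *cumulated bias* is
$$\Lambda_L(\xi)=1+\sum_{\ell=0}^L\mathbb E[J_\ell]=1+(1-\alpha)\sum_{\ell=0}^L\frac{\widetilde V_{h_\ell}(\xi)-V_0(\xi)}{h_\ell}.\tag{2.2}$$
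It does not depend on $\alpha$.

**Lemma 2.4.** *(i) If $\sigma^2<\infty$ and $\mu\ne0$ at $y$, then $\sum_{\ell\ge0}J_\ell\le\sigma^2/|\mu|$. Moreover,*
$$\Lambda_L(\xi)\le1+2\,\mathbb E\Big[\frac{\sigma^2}{|X-\xi|\vee\sqrt{h_L}}\Big].\tag{2.3}$$
*(ii) Under Assumption 2.1(ii), with $d=|\xi-\xi_\star|$,*
$$\Lambda_L(\xi)\le C\Big(1+L+\frac{d^2\wedge1}{h_L}\Big),\qquad V_0(\xi)-\chi_\star\le Cd^2.\tag{2.4}$$

*Proof.* (i) By symmetry, take $\mu>0$. For a random walk $(W_n)$ whose steps have mean $\mu$ and variance $\sigma^2$, Spitzer's identity [17] and Kingman's inequality [11] state that
$$\sum_{n\ge1}\frac{\mathbb E[W_n^-]}n=\mathbb E\Big[\sup_nW_n^-\Big]\le\frac{\sigma^2}{2\mu}.$$
The summands are nonincreasing by Jensen's inequality. The first is $J_0$, and those with $n_{\ell-1}<n\le n_\ell$ add up to at least $(1-1/M)J_\ell$. This proves the first claim. For any $\mu$, we also have $J_\ell\le\mathbb E_y|S_\ell-n_\ell\mu|\le\sigma^2\sqrt{n_\ell}$, and (2.3) follows.

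(ii) Since $\mathbb E[J_\ell]\le n_\ell(2\mathbb E|\psi(Y,Z)|+1)$, we always have $\Lambda_L\le C/h_L$. It thus suffices to prove the first bound with $d^2$ in place of $d^2\wedge1$.

Under (a), both bounds follow from $\chi_\star\le V_0(\xi)\le\widetilde V_h(\xi)\le\chi_\star+A(2h+d^2)$.

Under (b), put $t=2(d\vee\sqrt{h_L})$. The event $|X-\xi_\star|\le t$ contributes at most $At/\sqrt{h_L}\le C(1+d^2/h_L)$ to the expectation in (2.3). Outside this event, $|X-\xi|\ge|X-\xi_\star|/2$. Each shell $2^kt<|X-\xi_\star|\le2^{k+1}t$ therefore contributes at most $4A$. At most $C(1+L)$ shells have $2^kt<1$, and the others together contribute at most $2\mathbb E[\sigma^2]$. Finally, (b) gives $|F(x)-\alpha|\le A|x-\xi_\star|$, and (2.1) yields the second bound. ∎

## 3 Weighted Refinement Strategy

The adaptive rules of [6, 7, 10] stop refining a scenario when its sample mean is far from the threshold. Without a tail condition, an unobserved large cash flow may still reverse the sign. We instead refine for as long as we hold blocks of both signs, and correct for early stopping with exact weights.

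Fix $\xi$, a scenario $y$ and an exponent $\beta\in\{\frac12,\frac34\}$. An *array of level $\ell$* is a vector $s=(s^1,\dots,s^m)$ of independent blocks of level $\ell$. Its law is denoted by $Q_\ell$. It is *mixed* if it belongs to
$$\mathcal M=\{s:\min_js^j\le0<\max_js^j\}.$$
If a pool of $Mm$ blocks contains $k$ positive ones, a uniformly chosen subset of size $m$ is mixed with probability
$$\pi(k)=1-\Big[\tbinom km+\tbinom{Mm-k}m\Big]\Big/\tbinom{Mm}m.$$
This function is concave and symmetric in $k$, so
$$\pi(k)\ge\pi(1)=1/M,\qquad 0<k<Mm.\tag{3.1}$$

Draw $s_0\sim Q_0$ and set $w_0=\mathbf 1_{\mathcal M}(s_0)$. If $w_\ell=0$, the simulation stops and all later weights vanish. Otherwise, $(s_{\ell+1},w_{\ell+1})$ is produced as follows, with independent draws.

**Step 1 (extension).** Pool $s_\ell$ with $(M-1)m$ new blocks of level $\ell$, and let $k$ count the positive blocks. Shuffle the pool uniformly and sum it in $m$ groups of $M$. Call the resulting vector $s^{\rm e}$.

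**Step 2 (renewal).** Draw a pilot array $s^{\rm p}\sim Q_\ell$ and a fresh array $s^{\rm f}\sim Q_{\ell+1}$. Set
$$e=\frac{\mathbf 1_{s^{\rm p}\notin\mathcal M}\,\mathbf 1_{s^{\rm e}\in\mathcal M}}{\pi(k)},\qquad r=\mathbf 1_{s^{\rm f}\in\mathcal M}+e.$$
Let $s_{\ell+1}=s^{\rm f}$ if $s^{\rm f}$ is mixed, and $s_{\ell+1}=s^{\rm e}$ otherwise.

**Step 3 (roulette).** If $rw_\ell\ge n_{\ell+1}^\beta$, set $w_{\ell+1}=rw_\ell$. Otherwise, set $w_{\ell+1}=n_{\ell+1}^\beta$ with probability $rw_\ell/n_{\ell+1}^\beta$, and $w_{\ell+1}=0$ with the remaining probability.

These steps cost $2mn_{\ell+1}$ evaluations. After drawing $Y$, the estimator is
$$I_L(\xi)=\mathbf 1_{s_0^1>0}+\sum_{\ell=0}^{L-1}w_\ell\,\Delta(s_\ell),\qquad\Delta(s)=\mathbf 1_{s^1+\dots+s^M>0}-\mathbf 1_{s^1>0}.\tag{3.2}$$

**Theorem 3.1.** *Let $\beta=\frac12$. There is an absolute constant $C$ such that, for every integrable $\psi(Y,Z)$, every $\xi$ and every $L\ge0$,*
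$$\mathbb E[1-\alpha-I_L(\xi)]=(1-\alpha)\widetilde V'_{h_L}(\xi),\qquad\mathbb E[I_L(\xi)^2]+\mathbb E[\operatorname{Cost}(I_L(\xi))]\le C\Lambda_L(\xi).$$

*Proof.* See Appendix A. ∎

**Remark 3.2.** Step 1 carries a rare block of the minority sign to the next level. Step 2 slows the growth of the weights when both signs are common. Step 3 limits the work.

The factor $1/\pi(k)$ is a form of the balance heuristic of Veach and Guibas [19], applied to the orderings of the pool. Russian roulette and randomly truncated telescopic sums are classical (see Rhee and Glynn [15]). Pilot samples are combined with roulette in [14]. To our knowledge, the combination above and the distribution-free bound of Theorem 3.1 are new.

## 4 Multilevel Stochastic Approximation Algorithm

To avoid tuning a learning rate, we use only the sign of the gradient. The steps decrease geometrically, as in Goffin [8], and each sign is decided by the usual majority vote.

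Let $0<\varepsilon\le\mathrm e^{-1}$ and $\lambda=|\ln\varepsilon|$. Set
$$\gamma_i=\varepsilon(3/2)^i,\qquad\delta_i=\gamma_i\wedge1,\qquad L_i=\min\Big\{L:h_L\le\frac{\delta_i^2}{i^6\lambda}\Big\},\qquad B_i=\frac{i^{14}\lambda^2}{\delta_i^2}.$$
Let $i_\varepsilon$ be the first index with $\gamma_i\ge1/\varepsilon$. For $1\le i\le i_\varepsilon$,
$$i+L_i\le C\lambda,\qquad n_{L_i}\le Mi^6\lambda/\delta_i^2.\tag{4.1}$$

A *vote at stage $i$ and threshold $\xi$* generates independent copies of $I_{L_i}(\xi)$, with $\beta=\frac12$, one after another. It halts before exceeding $B_i$ evaluations and discards any unfinished copy. It returns $+1$ if the sum of $1-\alpha-I_{L_i}(\xi)$ over the finished copies is positive, and $-1$ otherwise.

Starting from $\xi_{i_\varepsilon}=0$, the scheme counts the stages down:
$$\xi_{i-1}=\xi_i-\gamma_iH_i,\qquad i=i_\varepsilon,\dots,1,\tag{4.2}$$
where $H_i$ is the majority of $2i+1$ independent votes at stage $i$ and threshold $\xi_i$. The output is $\widehat\xi_\varepsilon=\xi_0$.

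### 4.1 Convergence Analysis

**Theorem 4.1.** *Let $q\ge1$.*

*(i) For all $b,\eta>0$, there is a constant $C=C(b,\eta,q)$ with the following property. Whenever $\mathbb E[\psi(Y,Z)^2]\le b$ and $\varepsilon\le\mathrm e^{-1}$,*
$$\mathbb E\big[|\widehat\xi_\varepsilon-\xi_\star|^q\big]^{1/q}\le C\varepsilon\tag{4.3}$$
*for all $\alpha\in(0,1)$ outside a set of Lebesgue measure at most $\eta$.*

*(ii) If $\psi(Y,Z)$ is integrable and Assumption 2.1 holds at the level $\alpha$, then (4.3) holds for all $\varepsilon\le\mathrm e^{-1}$, with $C$ independent of $\varepsilon$.*

*Proof.* See Appendix B. ∎

**Remark 4.2.** Part (ii), with Proposition 2.3 and Remark 2.2, covers the second and third situations of the introduction.

In part (i), the exceptional set may depend on $\varepsilon$ and on the loss, and it cannot be dispensed with. Two $\{0,1\}$-valued losses with $\mathbb P(X=0)=\alpha\pm t$ have VaRs $0$ and $1$, yet no fixed budget separates them as $t\downarrow0$.

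### 4.2 Complexity Analysis

**Proposition 4.3.** *On every run, $\operatorname{Cost}(\widehat\xi_\varepsilon)\le C\varepsilon^{-2}|\ln\varepsilon|^2$, where $C$ is absolute.*

*Proof.* Since $\delta_i^{-2}\le\gamma_i^{-2}+1$, the cost is at most
$$\sum_{i=1}^{i_\varepsilon}(2i+1)B_i\le3\lambda^2\sum_{i=1}^{i_\varepsilon}i^{15}\big(\varepsilon^{-2}(4/9)^i+1\big)\le C\lambda^2(\varepsilon^{-2}+\lambda^{16})\le C\lambda^2\varepsilon^{-2}.\qquad∎$$

Call an algorithm *black-box* if it may draw new scenarios and request fresh cash flows from any scenario already drawn, adaptively, but observes only those cash flows. The scheme (4.2) and those of [4, 5, 6] are of this kind.

**Proposition 4.4.** *Fix $\alpha$. For all small enough $\varepsilon$, there are two losses with $\mathbb E[\psi(Y,Z)^2]\le5$ that satisfy Assumption 2.1(i), (ii)(a) and (ii)(b), with constants depending only on $\alpha$, and have the following property. Any black-box algorithm with root mean square VaR error at most $\varepsilon$ on both has expected cost at least $10^{-6}\varepsilon^{-2}|\ln\varepsilon|^2$ on one of them.*

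*Proof.* See Appendix C. ∎

## 5 Expected Shortfall Estimation

Take $\beta=\frac34$ in Section 3. Multiply each nonzero term of (3.2) by an independent copy of $S_\ell/n_\ell$ from the same scenario, where $\ell$ is the level of the term ($\ell=0$ for the first indicator). Call the resulting sum $G_L(\xi)$.

For $\varepsilon\le\mathrm e^{-2}$, compute $\widehat\xi=\widehat\xi_{\varepsilon^{3/4}}$ by (4.2). Let $L$ be the first level with $h_L\le\varepsilon^2$, and let $N=\lceil\varepsilon^{-2}\rceil$. Using copies that are independent given $\widehat\xi$, set
$$\widehat\chi_\varepsilon=\widehat\xi+\frac1{(1-\alpha)N}\sum_{k=1}^NG_L^{(k)}(\widehat\xi).$$

**Theorem 5.1.** *If $\psi(Y,Z)\in L^2$ and Assumption 2.1 holds, then*
$$\mathbb E[(\widehat\chi_\varepsilon-\chi_\star)^2]\le C\varepsilon^2,\qquad\mathbb E[\operatorname{Cost}(\widehat\chi_\varepsilon)]\le C\varepsilon^{-2}.$$

*Proof.* See Appendix D. ∎

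## 6 Conclusion

At typical confidence levels, square-integrable cash flows suffice to compute the VaR at cost $O(\varepsilon^{-2}|\ln\varepsilon|^2)$. At a level satisfying the earlier bias and density assumptions, integrable cash flows suffice. These results concern orders of complexity. The parameters were chosen to shorten the proofs, the constants are very large, and no numerical advantage is claimed.

## Appendix A. Proof of Theorem 3.1

We work conditionally on $Y=y$ and omit the subscript $y$. Write $\overline Q_\ell f=\int_{\mathcal M}f\,dQ_\ell$ and $P_\ell=Q_\ell(\mathcal M)$. Define
$$g_\ell=M-(M-3)P_\ell,\qquad u_0=1,\qquad u_{\ell+1}=g_\ell u_\ell+n_{\ell+1}^\beta.\tag{A.1}$$
In particular, $u_{\ell+1}\ge3u_\ell$.

Lemma A.1 shows that $u_\ell$ controls the weights. Lemma A.3 shows that blocks have size at least of order $u_\ell$ with probability bounded below. Lemma A.4 converts this into a bound in terms of the bias.

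**Lemma A.1.** *For either value of $\beta$, we have $\mathbb E[I_L]=\mathbb P(S_L>0)$, $\mathbb E[w_\ell^2]\le2u_\ell P_\ell$, and*
$$\mathbb E[I_L^2]\le2+12\sum_{\ell<L}u_\ell P_\ell,\qquad\mathbb E[\operatorname{Cost}(I_L)]\le m+2mM\sum_{\ell<L}n_\ell^{1-\beta}P_\ell.$$

*Proof.* Let $f\ge0$, and let $\mathbb E^s$ denote expectation over one transition from $s_\ell=s$.

*Step 1. The extension.* If $s\sim Q_\ell$, the pool is i.i.d. and $s^{\rm e}\sim Q_{\ell+1}$. Given the unordered pool, $s$ is mixed with probability $\pi(k)$, independently of $s^{\rm e}$. Also, $s^{\rm e}$ can be mixed only if $0<k<Mm$. Since the pilot is independent,
$$\int_{\mathcal M}\mathbb E^s[e\,f(s^{\rm e})]\,Q_\ell(ds)=(1-P_\ell)\,\overline Q_{\ell+1}f.\tag{A.2}$$

*Step 2. One transition.* If $s^{\rm f}$ is mixed, then $(r,s_{\ell+1})=(1+e,s^{\rm f})$. Otherwise, $(r,s_{\ell+1})=(e,s^{\rm e})$. By (A.2),
$$\int_{\mathcal M}\mathbb E^s[rf(s_{\ell+1})]\,Q_\ell(ds)=\big[P_\ell+(1-P_\ell)P_{\ell+1}+(1-P_\ell)(1-P_{\ell+1})\big]\overline Q_{\ell+1}f=\overline Q_{\ell+1}f.\tag{A.3}$$
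By (3.1), $e^2\le Me$. The same decomposition therefore gives
$$\int_{\mathcal M}\mathbb E^s[r^2f(s_{\ell+1})]\,Q_\ell(ds)\le\big[P_\ell+(1-P_\ell)(M+2P_{\ell+1})\big]\overline Q_{\ell+1}f.\tag{A.4}$$
The last bracket is at most $(1+2P_{\ell+1}/M)(M-(M-1)P_\ell)$. Note also that
$$(1+2P_\ell/M)(M-(M-1)P_\ell)\le g_\ell.$$

*Step 3. Induction.* Given the draws preceding the roulette, $w_{\ell+1}$ has mean $rw_\ell$ and second moment at most $(rw_\ell)^2+n_{\ell+1}^\beta rw_\ell$. By induction, (A.3) and (A.4) yield, for all $f\ge0$,
$$\mathbb E[w_\ell f(s_\ell)]=\overline Q_\ell f,\qquad\mathbb E[w_\ell^2f(s_\ell)]\le(1+2P_\ell/M)\,u_\ell\,\overline Q_\ell f.$$
As $\Delta$ vanishes outside $\mathcal M$, the first identity gives $\mathbb E[w_\ell\Delta(s_\ell)]=\mathbb P(S_{\ell+1}>0)-\mathbb P(S_\ell>0)$. The mean of $I_L$ follows.

Starting from the second bound at level $j$ and iterating (A.3), we get $\mathbb E[w_jw_\ell f(s_\ell)]\le2u_j\overline Q_\ell f$ for $\ell\ge j$. Hence
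$$\mathbb E[I_L^2]\le2+4\sum_{j\le\ell<L}\mathbb E[w_jw_\ell]\le2+8\sum_{\ell<L}P_\ell\sum_{j\le\ell}u_j\le2+12\sum_{\ell<L}u_\ell P_\ell.$$
Finally, a nonzero $w_\ell$ is at least $n_\ell^\beta$. Thus $\mathbb P(w_\ell>0)\le n_\ell^{-\beta}P_\ell$, which gives the cost bound. ∎

Let $\theta(x)=|x|\wedge1$ and $R(p)=(M-2M^2p)\vee5$.

**Lemma A.2.** *Let $U_1,\dots,U_M$ be i.i.d. Set $p=\mathbb P(U_1>0)\wedge\mathbb P(U_1\le0)$ and $a=\mathbb E[\theta(U_1)]$. Then*
$$\mathbb E\Big[\theta\Big(\sum_iU_i\Big)\Big]\ge R(p)\,a-2M^2a^2.$$

*Proof.* Let $\bar U_i$ be $U_i$ clipped to $[-1,1]$, and let $W=\sum_i\bar U_i$. We first show that $\mathbb E|W|\ge R(p)a$.

We have $|W|=\sum_i|\bar U_i|-2\min(\sum_i\bar U_i^+,\sum_i\bar U_i^-)$. The minimum is bounded by each of
$$\sum_i\bar U_i^-\mathbf 1_{\exists j\ne i:\,U_j>0}\qquad\text{and}\qquad\sum_i\bar U_i^+\mathbf 1_{\exists j\ne i:\,U_j\le0}.$$
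Its mean is thus at most $M^2pa$, and $\mathbb E|W|\ge(M-2M^2p)a$.

For independent symmetric signs $\epsilon_i$, Khintchine's inequality [18] gives $\mathbb E|\sum_i\epsilon_ix_i|\ge(\frac12\sum_ix_i^2)^{1/2}\ge(2M)^{-1/2}\sum_i|x_i|$. With independent copies $\bar U_i'$, it follows that
$$2\,\mathbb E|W|\ge\mathbb E\Big|\sum_i(\bar U_i-\bar U_i')\Big|\ge\sqrt{M/2}\;\mathbb E|\bar U_1-\bar U_1'|\ge\sqrt{M/2}\,\big(a-|\mathbb E\bar U_1|\big).$$
Since $M|\mathbb E\bar U_1|\le\mathbb E|W|$, we get $a\le(\sqrt{8/M}+1/M)\,\mathbb E|W|\le\mathbb E|W|/5$.

It remains to check that, with $\theta_i=\theta(U_i)$,
$$|W|-\theta\Big(\sum_iU_i\Big)\le2\sum_{i\ne j}\theta_i\theta_j.$$
Put $t=\sum_i\theta_i$. If $t<1$, the left side vanishes. If $t\ge1$, subadditivity gives $\theta(\sum_iU_i)\ge2\max_i\theta_i-t$. The left side is then at most $2(t-\max_i\theta_i)\le2\sum_i\theta_i(t-\theta_i)$, as required. ∎

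**Lemma A.3.** *For $\beta=\frac12$ and every $L\ge0$, we have $\mathbb P(|S_L|\ge u_L/120)\ge1/(4M^2)$.*

*Proof. Step 1. Comparison of growth factors.* Let $p=\mathbb P(S_\ell>0)\wedge\mathbb P(S_\ell\le0)$ and $R_\ell=R(p)$. We claim that
$$g_\ell\le R_\ell,\qquad\text{and}\qquad g_\ell\le\tfrac45R_\ell\ \text{ if }\ g_\ell<2\sqrt M.\tag{A.5}$$
As a function of $p\in[0,\frac12]$, $P_\ell=1-p^m-(1-p)^m$ is increasing and concave. At $p=1/(4M)$ it is at least $1-2\mathrm e^{-8}\ge1-1/M$.

If $p\ge1/(4M)$, then $g_\ell\le4\le\frac45R_\ell$. If $p<1/(4M)$, concavity gives $P_\ell\ge4(M-1)p$, so $g_\ell\le M-2M^2p\le R_\ell$. In this case also $\frac45R_\ell\ge\frac25M>2\sqrt M$. This proves (A.5).

*Step 2. Choice of a scale.* Put $\bar a=1/(2M^2)$ and $a_\ell=\mathbb E[\theta(S_\ell/T)]$. Each $a_\ell$ decreases continuously from $1$ to $0$ as $T$ runs through $(0,\infty)$. Choose $T$ such that $\max_{\ell\le L}a_\ell=\bar a$. For $\ell<L$, Lemma A.2 gives
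$$a_{\ell+1}\ge4a_\ell,\qquad R_\ell a_\ell\le(1+a_\ell/\bar a)\,a_{\ell+1}.\tag{A.6}$$
Hence $a_L=\bar a$ and $\sum_{\ell<L}a_\ell\le\bar a/3$.

By Markov's inequality, $\mathbb P(|S_\ell|<2a_\ell T)\ge\frac12$ for $\ell\le L$. Because of the added Gaussian noise, $S_\ell$ has a density bounded by $(2\pi n_\ell)^{-1/2}$. Therefore
$$\sqrt{n_\ell}\le4a_\ell T.\tag{A.7}$$

*Step 3. Induction.* Let $v_\ell=u_\ell+\sqrt{n_\ell}$ and $C_\ell=40\prod_{j<\ell}(1+a_j/\bar a)$, so that $40\le C_\ell\le60$. We show that $v_\ell\le C_\ell a_\ell T$ for $\ell\le L$. The case $\ell=0$ follows from (A.7). Next, $v_{\ell+1}=g_\ell u_\ell+2\sqrt{n_{\ell+1}}$.

If $g_\ell\ge2\sqrt M$, then (A.5) and (A.6) give
$$v_{\ell+1}\le g_\ell v_\ell\le R_\ell C_\ell a_\ell T\le C_{\ell+1}a_{\ell+1}T.$$
Otherwise, (A.5)–(A.7) give
$$v_{\ell+1}\le\big(\tfrac45C_{\ell+1}+8\big)a_{\ell+1}T\le C_{\ell+1}a_{\ell+1}T.$$
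Thus $u_L\le60\,\bar aT$. The lemma follows from $\bar a=a_L\le\bar a/2+\mathbb P(|S_L|\ge\bar aT/2)$. ∎

**Lemma A.4.** *For $\beta=\frac12$, there is an absolute constant $C$ such that*
$$\sum_{\ell\le L}\sqrt{n_\ell}\,P_\ell\le\sum_{\ell\le L}u_\ell P_\ell\le C\Big(1+\sum_{\ell\le L}J_\ell\Big).$$

*Proof.* By (A.1), $u_\ell\ge\sqrt{n_\ell}$ and $u_{\ell+1}\le2Mu_\ell$. The blocks have no atoms, so by symmetry we may take $\mu\ge0$. Then $J_\ell=\mathbb E[S_\ell^-]$. With $p_\ell=\mathbb P(S_\ell\le0)$, we have $P_\ell\le mp_\ell$.

Write $S_{\ell+k}$ as a sum of $N=M^k$ blocks of level $\ell$, and put $t=u_\ell/120$. Suppose that this sum is nonpositive. Then either the negative parts of the blocks add up to at least $t$, or all blocks lie in $(-t,t)$ and one of them is nonpositive. Markov's inequality and Lemma A.3 give
$$p_{\ell+k}\le\frac{NJ_\ell}t+Np_\ell\Big(1-\frac1{4M^2}\Big)^{N-1}.$$
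Fix an absolute $k$ such that $N^3(1-1/(4M^2))^{N-1}\le\frac12$. Since $u_{\ell+k}\le N^2u_\ell$,
$$u_{\ell+k}\,p_{\ell+k}\le120N^3J_\ell+\tfrac12u_\ell p_\ell.$$
Sum over $\ell\le L-k$, bound the first $k$ terms using $u_\ell\le(2M)^\ell$, and absorb the last term into the left side. ∎

Theorem 3.1 follows from Lemmas A.1 and A.4 by integrating over $Y$.

## Appendix B. Proof of Theorem 4.1

Define
$$\rho(\delta)=\frac{1-\alpha}\delta\min_\pm\big(V_0(\xi_\star\pm\delta)-\chi_\star\big),$$
$$\kappa_i=\frac1{\rho(\delta_i)}\Big(\frac{h_{L_i}\Lambda_{L_i}(\xi_\star)}{\delta_i}+\sup_{|\xi-\xi_\star|\le3\gamma_i}\frac{\Lambda_{L_i}(\xi)}{\sqrt{B_i}}\Big),$$
with $\kappa_i=\infty$ if $\rho(\delta_i)=0$. Steps 1 and 2 prove (4.3), with a constant depending only on $q$, $D$ and $\Theta$, under the condition
$$|\xi_\star|\le D,\qquad\kappa_i\le\Theta/i\quad(1\le i\le i_\varepsilon).\tag{B.1}$$
Steps 3 and 4 verify this condition.

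*Step 1. One vote.* Suppose that $\gamma_i\le|\xi-\xi_\star|\le3\gamma_i$. We show that a vote differs from $\operatorname{sign}(\xi-\xi_\star)$ with probability at most $C\kappa_i$, with $C$ absolute. We may assume $\kappa_i\le\frac12$.

Write $h=h_{L_i}$. By convexity, the inequality $\widetilde V_h\ge V_0$ and (2.2),
$$g:=\operatorname{sign}(\xi-\xi_\star)(1-\alpha)\widetilde V_h'(\xi)\ge\rho(\delta_i)-\frac{h\Lambda_{L_i}(\xi_\star)}{\delta_i}\ge\frac{\rho(\delta_i)}2.$$
Regard the copies as an infinite i.i.d. sequence. Since $g\le1\le B_i$, the integer $n=\lceil\sqrt{B_i}/g\rceil$ is at most $2\sqrt{B_i}/g$.

The vote is correct unless the first $n$ copies cost more than $B_i$, or the average of the first $k$ copies is at distance at least $g$ from its mean for some $k\ge n$. Apply Markov's inequality to the first event. Apply Doob's inequality, for the reverse martingale of averages, to the second. By Theorem 3.1, the total probability is at most
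$$C\Lambda_{L_i}(\xi)\Big(\frac n{B_i}+\frac1{ng^2}\Big)\le\frac{C\Lambda_{L_i}(\xi)}{g\sqrt{B_i}}\le C\kappa_i.$$
The majority of $2i+1$ votes is therefore wrong with probability at most $(4C\kappa_i)^{i+1}$.

*Step 2. The recursion.* We always have $|\widehat\xi_\varepsilon|\le3\gamma_{i_\varepsilon}\le5/\varepsilon$. This settles the case $D>3/\varepsilon$. Otherwise, the inequality $|\xi_i-\xi_\star|\le3\gamma_i$ holds at $i=i_\varepsilon$.

Since $3\gamma_{i-1}=2\gamma_i$, this inequality passes from $i$ to $i-1$ if $|\xi_i-\xi_\star|<\gamma_i$, or if the majority is correct. If stage $i$ is the first at which it fails to pass, the final error is at most $3\gamma_i+\sum_{j\le i}\gamma_j\le6\gamma_i$. Hence
$$\mathbb E|\widehat\xi_\varepsilon-\xi_\star|^q\le(3\varepsilon)^q+(6\varepsilon)^q\sum_{i\ge1}(3/2)^{qi}(C\Theta/i)^{i+1},$$
and the series converges.

*Step 3. Proof of (ii).* Assumption 2.1(i) gives $\rho(\delta_i)\ge c(1-\alpha)\delta_i$. By (2.4) and (4.1), $\Lambda_{L_i}(\xi_\star)\le C\lambda$, and $\Lambda_{L_i}(\xi)\le Ci^6\lambda$ when $|\xi-\xi_\star|\le3\gamma_i$. Thus $\kappa_i\le C(i^{-6}+i^{-1})$, which gives (B.1).

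*Step 4. Proof of (i).* In this step, constants depend only on $b$ and $\eta$. Put $D=\sqrt{2b/\eta}$. The levels with $|\xi_\star|>D$ have measure $\mathbb P(|X|>D)\le\eta/2$.

Fix $i$ and write $\delta=\delta_i$. Consider the cells $\Gamma_k=[k\delta/2,(k+1)\delta/2)$ that meet $[-D,D]$. There are at most $C/\delta$ of them. Set
$$\alpha_k=\mathbb P(X<k\delta/2),\qquad\Lambda^{(k)}=\sup\{\Lambda_{L_i}(\xi):\operatorname{dist}(\xi,\Gamma_k)\le3\gamma_i\}.$$
We claim that
$$\delta\sum_k\Lambda^{(k)}\le Ci^3\lambda.\tag{B.2}$$

If $\gamma_i>1$, then $\delta=1$, and (B.2) follows from (2.3) and (4.1). If $\gamma_i=\delta$, fix $x$ and consider, for each cell, the supremum of $(|x-\xi|\vee\sqrt{h_{L_i}})^{-1}$ over $\xi$ within $3\delta$ of that cell. A bounded number of cells lie within $6\delta$ of $x$, and each contributes at most $\sqrt{n_{L_i}}\le Ci^3\sqrt\lambda/\delta$. Every other cell contributes at most $2/\operatorname{dist}(x,\Gamma_k)$. These terms form a harmonic sum bounded by $C\delta^{-1}(1+|\ln\delta|)\le C\lambda/\delta$. Integrating against $\mathbb E[\sigma^2;X\in dx]$, which has mass at most $1+b$, and using (2.3) proves (B.2).

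Now let $\alpha$ be a level with $\xi_\star\in\Gamma_k$. Then $\alpha_k\le\alpha\le\alpha_{k+1}$. For $t\ge\delta/2$, we have $F(\xi_\star+t)\ge\alpha_{k+1}$ and $F(\xi_\star-t)\le\alpha_k$. By (2.1) and the definitions of $L_i$ and $B_i$,
$$\rho(\delta)\ge\tfrac12\min(\alpha-\alpha_k,\alpha_{k+1}-\alpha),\qquad\kappa_i\le\frac{2\delta\Lambda^{(k)}}{i^6\lambda\,\rho(\delta)}.$$
So $\kappa_i>\Theta/i$ forces $\alpha$ to lie within $4\delta\Lambda^{(k)}/(\Theta i^5\lambda)$ of an endpoint of $[\alpha_k,\alpha_{k+1}]$.

By (B.2), the levels with $|\xi_\star|\le D$ and $\kappa_i>\Theta/i$ are covered by intervals of total length at most $C/(\Theta i^2)$. Sum over $i$ and choose $\Theta=\Theta(b,\eta)$ so that the total is at most $\eta/2$. Then (B.1) holds outside a set of measure at most $\eta$. ∎

## Appendix C. Proof of Proposition 4.4

We perturb the loss at all scales around one point. Multiscale alternatives are also used, for convex functionals, in [14] and in the work of Dewasurendra credited there.

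*Step 1. Two losses.* Put $a=\alpha\wedge(1-\alpha)$ and $\eta=32\varepsilon/|\ln\varepsilon|$. Take $\varepsilon$ small enough that $\sqrt\eta<a/2$. Let $Y=(x,j)$, where $x$ is uniform on $(-\alpha,1-\alpha)$ and $j\in\{0,1\}$. With $Z$ uniform on $(0,1)$, set
$$\psi(Y,Z)=x-\frac{2j}x\mathbf 1_{Z\le x^2}.$$
Then $X=(1-2j)x$ and $\operatorname{Var}(\psi\mid Y)\le4$.

Under $\mathbb P_0$, the conditional probability of $j=1$ given $x$ is $\frac12\mathbf 1_{|x|\le a}$. Under $\mathbb P_1$, it is increased by $\eta/|x|$ on $[-a,-\sqrt\eta]$.

Under $\mathbb P_0$, $X$ is uniform and its VaR is $0$. Under $\mathbb P_1$, the density of $X$ lies in $[\frac34,\frac54]$ on $(-\alpha,1-\alpha)$, and $F(0)=\alpha-\eta\ln(a/\sqrt\eta)$. Since $\eta\ln(a/\sqrt\eta)\sim16\varepsilon$, the VaR under $\mathbb P_1$ lies in $[8\varepsilon,a/2]$ for small $\varepsilon$.

*Step 2. The assumptions.* Conditions (i) and (ii)(b) follow from the density and variance bounds. For (ii)(a), write $W=X_h-X$, so that
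$$(1-\alpha)(V_h-V_0)(\xi)\le\mathbb E[(|W|-|X-\xi|)^+].$$
If $|x|<\sqrt h$, then $\mathbb E[|W|\mid Y]\le4|x|$, and these scenarios contribute at most $8h$. Otherwise, the binomial fourth moment gives $\mathbb E[W^4\mid Y]\le64h^2$. The conditional contribution is then at most $C\min(\sqrt h,h^2|X-\xi|^{-3})$, whose mean is at most $Ch$. Together with $V_0(\xi)-\chi_\star\le C(\xi-\xi_\star)^2$, this proves (ii)(a).

*Step 3. Information.* Reveal $x$ to the algorithm for free. Its law is the same in both models. Given the past, a requested cash flow differs from $x$ with probability $x^2\varpi_k$ under $\mathbb P_k$, where $\varpi_k$ is the posterior probability that $j=1$ in that scenario.

Outside $[-a,-\sqrt\eta]$, or once such a cash flow has been seen, $\varpi_0=\varpi_1$. Otherwise, the posterior odds differ by the factor $(1+2t)/(1-2t)$, where $t=\eta/|x|\le\frac14$. Hence $1\le\varpi_1/\varpi_0\le1+8t$. Bounding the Kullback–Leibler divergence by the chi-square divergence, each request contributes at most
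$$\frac{x^4(\varpi_1-\varpi_0)^2}{x^2\varpi_1(1-x^2\varpi_1)}\le100\eta^2.$$
By the chain rule, the divergence between the two laws of the full transcript is at most $100\eta^2\,\mathbb E_0[\operatorname{Cost}]$.

By Chebyshev's inequality, the output exceeds $4\varepsilon$ with probability at most $\frac1{16}$ under $\mathbb P_0$ and at least $\frac{15}{16}$ under $\mathbb P_1$. Pinsker's inequality shows that the divergence exceeds $1$. Thus $\mathbb E_0[\operatorname{Cost}]\ge1/(100\eta^2)$. ∎

## Appendix D. Proof of Theorem 5.1

Fix $\xi$ and $y$. Let $p_\ell=\mathbb P_y(S_\ell\le0)$ if $\mu\ge0$, and $p_\ell=\mathbb P_y(S_\ell>0)$ otherwise.

*Step 1. Bias.* By Lemma A.1, $\mathbb E_y[G_L]=\mu\,\mathbb P_y(S_L>0)$. Therefore
$$|\mathbb E_y[G_L]-\mu^+|=|\mu|\,p_L\le\mathbb E_y|S_L/n_L-\mu|\le\sigma\sqrt{h_L}\le\sigma\varepsilon.$$

*Step 2. Second moment.* For $\beta=\frac34$, the ratio $z_\ell=u_\ell/n_\ell$ satisfies $z_0=1$ and
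$$z_{\ell+1}=z_\ell-(1-3/M)P_\ell z_\ell+4^{-\ell-1}.$$
Hence $z_\ell\le\frac43$ and $\sum_\ell P_\ell z_\ell\le2$. Conditioning on the terms of (3.2), then using Lemma A.1 and $P_\ell\le mp_\ell$, we obtain
$$\mathbb E_y[G_L^2]\le\mu^2\mathbb E_y[I_L^2]+\sigma^2\Big(1+\sum_{\ell<L}\frac{\mathbb E_y[w_\ell^2]}{n_\ell}\Big)\le2\mu^2+16m\mu^2\sum_\ell n_\ell p_\ell+5\sigma^2.$$
If $\mu>0$, then $n_\ell p_\ell\,\mu/2\le\mathbb E_y[(S_\ell-n_\ell\mu/2)^-]$. Lemma 2.4(i), at the threshold $\xi+\mu/2$, gives $\mu^2\sum_\ell n_\ell p_\ell\le4\sigma^2$. The case $\mu<0$ is symmetric, and the term vanishes if $\mu=0$. Thus $\mathbb E_y[G_L^2]\le C(\mu^2+\sigma^2)$.

*Step 3. Global error.* Put $d=|\widehat\xi-\xi_\star|$. Theorem 4.1(ii) gives $\mathbb E[d^2]\le C\varepsilon^{3/2}$ and $\mathbb E[d^4]\le C\varepsilon^3$. Steps 1 and 2 and the second bound in (2.4) yield
$$\mathbb E[(\widehat\chi_\varepsilon-\chi_\star)^2]\le C\Big(\varepsilon^2+\frac{1+\mathbb E[d^2]}N+\mathbb E[d^4]\Big)\le C\varepsilon^2.$$

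*Step 4. Cost.* The probabilities $P_\ell$ do not depend on $\beta$. Lemma A.4 therefore gives $\sqrt{n_\ell}\,\mathbb E[P_\ell]\le C\Lambda_\ell(\xi)$. The additional block of level $\ell$ in $G_L$ is drawn only if $w_\ell>0$, apart from the one attached to the first indicator. By Lemma A.1 and (2.4), the expected cost of one copy, given $\widehat\xi$, is at most
$$C\sum_{\ell\le L}n_\ell^{-1/4}(1+\ell+d^2n_\ell)\le C(1+d^2\varepsilon^{-3/2}).$$
Its mean is bounded, so the $N$ copies cost $O(\varepsilon^{-2})$ in expectation. By Proposition 4.3, computing $\widehat\xi$ costs $O(\varepsilon^{-3/2}|\ln\varepsilon|^2)$. ∎
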